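# Postponing the Choice of the Barrier Parameter: A Nearly Tight Lower Bound without Neighborhoods for Newton Steps of Non-Vanishing Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

Salahi and Terlaky proposed to fix the step size of an interior-point method first and to choose the barrier parameter afterwards. We determine, up to logarithmic factors, what this freedom can achieve in the worst case with the primal-dual Newton direction. We consider feasible methods that never increase the duality gap and whose step sizes lie between two positive constants. The barrier parameters may be negative and may be chosen with full knowledge of the problem. No neighborhood of the central path is imposed.

We construct problems with $n$ variables and a central starting point on which every such method needs
$$\Omega\left(\frac{\sqrt n\,\log(1/\epsilon)}{\log n\,\sqrt{\log\log(1/\epsilon)}}\right)$$
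iterations to reduce the gap by the factor $\epsilon$, provided that $\log\log(1/\epsilon)$ is at most a small multiple of $n$. The short-step bound $O(\sqrt n\log(1/\epsilon))$ is therefore nearly optimal in both $n$ and $\epsilon$, and reaching an optimal solution can take $2^{\Omega(n)}$ iterations. The result extends to a separate barrier parameter for each variable, bounded above by a multiple of the average complementarity product. It also extends to step sizes that are bounded below only on average. It covers Mehrotra's corrector when that is truncated or strongly damped, but not when it is used in full.

**Keywords:** Linear Optimization, Interior-Point Method, Barrier Parameter, Iteration Complexity, Lower Bound.

**AMS Subject Classification:** 90C05, 90C51

## 1 Introduction

We study primal-dual *interior-point methods* (IPMs) for the *Linear Optimization* (LO) problem and its dual,
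$$(P)\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D)\quad \max\{b^Ty: A^Ty+s=c,\ s\ge0\},$$
where $A\in R^{m\times n}$ has full row rank. The interior point condition (IPC) says that both problems have strictly feasible points. Under the IPC, each $\mu>0$ determines a unique feasible triple with $xs=\mu e$, and these triples form the central path [13]. The Newton direction towards a target vector $w$ solves
$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=w-xs. \tag{1}$$
The classical target is $w=\mu e$. Mehrotra's algorithm [10] uses $w=\mu e-\Delta x^a\Delta s^a$, where $(\Delta x^a,\Delta y^a,\Delta s^a)$ is the solution of (1) for $w=0$.

The direction is affine in $\mu$, so $\mu$ can be selected after the linear algebra has been done. Salahi and Terlaky [14] use this in a Mehrotra-type method. They prescribe a step size, $0.99$ in their experiments, and take the smallest $\mu$ for which the new iterate lies in a wide neighborhood of the central path. Related ideas appear in the largest-step method [7] and in [17].

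This raises a question about all such schemes. Once the step size is prescribed, can a better rule for $\mu$ improve on the short-step bound $O(\sqrt n\log(1/\epsilon))$? The rule might look ahead, use negative values, or ignore the neighborhood.

The known lower bounds do not answer this.

- Todd [15] and Todd and Ye [16] proved that several primal-dual methods can need $\Omega(n^{1/3})$ iterations to reduce the gap by a constant factor.
- Redundant Klee–Minty cubes [6, 12] give nearly $\sqrt n$ iterations for methods that follow the central path closely.
- Allamigeon, Benchimol, Gaubert and Joswig [1] proved an exponential bound for polygonal curves contained in a wide neighborhood. This was extended to other barriers [3, 18], developed into the theory of straight line complexity [2], and recently reproved and carried over to Markov decision processes [9].

The exponential bounds require the segments between iterates to stay near the central path. Without this hypothesis there is no geometric obstacle, because a single segment joins the starting point to an optimal solution.

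In this paper we replace that hypothesis by one inequality that follows from the Newton equations. The iterates only have to be feasible. For methods that do not increase the gap and whose step sizes stay away from zero and infinity, we prove that the short-step bound is optimal up to a factor $O(\log n\sqrt{\log\log(1/\epsilon)})$. This holds down to doubly exponentially small $\epsilon$, so it also gives an exponential bound in $n$. To our knowledge, neither statement was known for freely chosen barrier parameters without a neighborhood.

Our instance consists of about $\sqrt n$ small blocks and one redundant constraint that is repeated many times. The total multiplier $q$ of this constraint decreases with the gap. The blocks change their preferred vertex at staggered values of $q$, which we call corners. A block that holds only a small share of the gap prevents $q$ from jumping over its next corner. A method could try to escape by moving part of the gap into that block beforehand. The main step of the proof shows that this fails, because the block's share times its distance from the corner obeys a contracting recursion.

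The use of repeated redundant constraints comes from [6]. The blocks are built with the reflection technique of Ben-Tal and Nemirovski [4] and Kaibel and Pashkovich [8]. Polyhedral approximations of a power function over a very long range also drive the examples in [1, 9].

Section 2 defines the class of methods and Section 3 constructs the instance. Section 4 proves the lower bound, and Section 5 shows that the quantitative restriction on the steps cannot be dropped. Section 6 contains final remarks. The polyhedral construction is in the Appendix.

**Some Notations:**

- $xs$ is the componentwise product and $e$ is the all one vector.
- $\mathcal F=\{(x,y,s): Ax=b,\ A^Ty+s=c,\ x\ge0,\ s\ge0\}$.
- $g=x^Ts$ and $\mu_g=g/n$. The gap of the $k$th iterate is $g_k$.
- $\log$ is the logarithm to base 2.

## 2 Algorithmic Scheme

We describe the methods only through the iterates they produce, so no assumption is made on how parameters are computed.

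**Definition 2.1** *Let $\theta\in(0,1]$. A sequence $(x^k,y^k,s^k)\in\mathcal F$, $k=0,1,\dots$, is a $\theta$-admissible run if $g_{k+1}\le g_k$ for all $k$ and there are numbers $\beta_k\in[0,1]$ such that*
$$s^k(x^{k+1}-x^k)+x^k(s^{k+1}-s^k)\le\frac{g_k}{\theta n}\,e-\beta_kx^ks^k \tag{2}$$
*and*
$$\sum_{i=k_1}^{k_2-1}\beta_i\ge\theta(k_2-k_1)-1\qquad\text{for all }k_1<k_2. \tag{3}$$

The next lemma shows that $\beta_k$ is essentially the step size.

**Lemma 2.2** *Consider a step along a solution of (1) between two points of $\mathcal F$. Inequality (2) holds in each of the following cases.*

*(a) The step size is $\alpha>0$, the target satisfies $\alpha w\le\mu_ge/\theta$, and $\beta=\min\{\alpha,1\}$. This includes $w=\mu e$ with any real $\mu\le\mu_g$ and $\alpha\le1/\theta$.*

*(b) The step size is $\alpha\in(0,1]$, the target is $w=\mu e-\omega\Delta x^a\Delta s^a$ with $\mu\le\mu_g$ and $0\le\omega\le\alpha_{\rm a}^2/2$, and $\beta=\alpha/2$. Here $\alpha_{\rm a}\in(0,1]$ is a feasible step size for the affine scaling direction.*

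*(c) The target is $w=\mu e$ with $\mu\le\mu_g$, the primal and dual step sizes $\alpha_p,\alpha_d$ lie in $[\alpha_0,1]$ with $\alpha_0>1/2$, and $\beta=2-1/\alpha_0$.*

**Proof:** With a common step size, the left-hand side of (2) equals $\alpha(w-xs)$. This gives (a).

In case (b), feasibility of the affine scaling step gives $(1-\alpha_{\rm a})xs+\alpha_{\rm a}^2\Delta x^a\Delta s^a\ge0$. Hence $w\le\mu e+xs/2$.

In case (c), assume by symmetry that $\alpha_p\ge\alpha_d$. Since $-\alpha_d\Delta s\le s$, the left-hand side of (2) is
$$\alpha_p(\mu e-xs)-(\alpha_p-\alpha_d)x\Delta s\le\mu_ge-\Big(1+\alpha_p-\frac{\alpha_p}{\alpha_d}\Big)xs .$$
The bracket is at least $2-1/\alpha_0$. □

**Remark 2.3** For $w=\mu e$ and a common step size, the condition $\mu\le\mu_g$ says exactly that the gap does not increase. So every such method with step sizes in $[\theta,1/\theta]$ is $\theta$-admissible.

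Condition (3) also allows some very short steps. For example, a method that alternates arbitrary predictor steps of size at most one with full centering steps, as in [11], is $\frac12$-admissible.

If the gap does not increase, case (a) also covers Darvay's direction [5], whose target is at most $\mu e$. It likewise covers Mehrotra's target with its entries truncated at a constant multiple of $\mu_g$.

## 3 The Worst Case Instance

Fix integers $M\ge2$, $r\ge1$ and $h\ge4$, and put
$$\delta=\frac1M,\qquad a=\frac1{2^r-1},\qquad \ell=2rh,\qquad U(\sigma)=2^{a\sigma}.$$
The multiples of $\delta$ in $[0,2^h)$ are called *grid points*, and the grid points $\sigma\ge1$ are called *corners*. A grid point $\sigma$ belongs to *block* $j\in\{0,\dots,M-1\}$ if $\sigma-j\delta$ is an integer. Any $M$ consecutive grid points belong to different blocks.

Let $f_j$ be the piecewise linear function with nodes
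$$\big(U(\sigma),\ \kappa2^{(1+a)\sigma}\big),\quad \sigma\text{ in block }j,\qquad\text{where }\kappa=\frac{1-2^{-a}}{1-2^{-1-a}}.$$
For a corner $\sigma$ of block $j$, the slope of $f_j$ between $U(\sigma-1)$ and $U(\sigma)$ is $2^\sigma$. In particular, $f_j$ is convex.

Since $(1+a)/a=2^r$, we can apply Lemma 7.2 with $\rho=2^a$ and multiply its two affine functions by positive constants. This gives a polytope $P_j$, defined by $\ell$ inequalities that can be satisfied strictly, and affine functions $u_j,z_j$ on $P_j$. The range of $u_j$ is the domain of $f_j$, and
$$\min\{z_j(y_j): y_j\in P_j,\ u_j(y_j)=v\}=f_j(v).$$

For $n>M\ell$, our instance is
$$\min\Big\{\sum_jz_j(y_j):\ y_j\in P_j\ \text{for all } j,\quad u:=\sum_ju_j(y_j)\ge0\quad(n-M\ell\text{ copies})\Big\}. \tag{4}$$
We regard (4) as problem $(D)$, with slacks $s$ and multipliers $x$. Its feasible region is bounded and has a strictly feasible point. Hence $A$ has full row rank and the IPC holds.

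Let $\mathcal I_j$ index the inequalities of $P_j$, and let $q$ be the sum of the multipliers of the copies of $u\ge0$. With $G_j=\sum_{i\in\mathcal I_j}x_is_i$ we have
$$g=qu+\sum_jG_j. \tag{5}$$

On the central path $q=(n-M\ell)\mu/u$, and $u$ stays between two positive constants. So $q$ takes every positive value. The *starting point* is a central point with $\log q=2^h-3$.

Define
$$F_j(v,q)=f_j(v)-qv-\min_{v'}\big(f_j(v')-qv'\big).$$
For a corner $\sigma$ of block $j$, the number $2^\sigma$ is a subgradient of $f_j$ at both $U(\sigma)$ and $U(\sigma-1)$. Taking these two points as $v'$ gives
$$F_j(v,q)\ge(q-2^\sigma)\big(U(\sigma)-v\big),\qquad F_j(v,q)\ge(2^\sigma-q)\big(v-U(\sigma-1)\big). \tag{6}$$

The following lemma contains all that we use about a single step. A superscript $+$ marks the new iterate.

**Lemma 3.1** *Consider a step between two points of $\mathcal F$ that satisfies (2). Put $E=\ell g/(\theta n)$ and $B_j=2G_j+E$. Then for every block $j$,*
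$$G_j^+\le(1-\beta)G_j+E-(q^+-q)(u_j^+-u_j), \tag{7}$$
$$F_j(u_j,q)\le G_j,\qquad F_j(u_j^+,q)\le B_j,\qquad F_j(u_j,q^+)\le B_j. \tag{8}$$

**Proof:** Fix a primal feasible $x$, and view $s$ as an affine function of $y$. Since $Ax=b$, the function $\sum_jz_j-x^Ts$ of $y$ is constant. It is the sum over $j$ of the functions
$$z_j-qu_j-\sum_{i\in\mathcal I_j}x_is_i. \tag{9}$$
These depend on disjoint sets of variables, so each of them is constant.

Evaluate (9) at a minimizer of $z_j-qu_j$ over $P_j$. This shows that the constant is at most $\min_v(f_j(v)-qv)$. Therefore
$$\sum_{i\in\mathcal I_j}x_is_i\ge F_j(u_j,q) \tag{10}$$
for every primal feasible $x$ and every dual feasible $(y,s)$. The two need not belong to the same iterate.

Summing (2) over $\mathcal I_j$ gives
$$\sum_{i\in\mathcal I_j}(x_is_i^++x_i^+s_i)\le(2-\beta)G_j+E\le B_j. \tag{11}$$
All terms on the left are nonnegative, so (10) and (11) imply (8).

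Finally, compare the values of (9) at $y$ and $y^+$, once for $x$ and once for $x^+$. Subtracting the two identities gives
$$\sum_{i\in\mathcal I_j}(x_i^+-x_i)(s_i^+-s_i)=-(q^+-q)(u_j^+-u_j).$$
Together with (11), this is (7). □

The next lemma shows that $q$ almost determines $u$. Put $Y=\sum_{i=0}^{M-1}2^{-ai\delta}$, so that $M/2\le Y\le M$.

**Lemma 3.2** *Let $q=2^t$ with $3\le t\le2^h-2$, and suppose that $F_j(v_j,q)\le B$ for all $j$. Then*
$$\Big|\,q\sum_jv_j-Y2^{(1+a)t}\Big|\le2a\delta\,Y2^{(1+a)t}+4BM\log M.$$

**Proof:** Take the $M$ largest corners that do not exceed $t-\delta$. There is one in each block. The $i$th largest satisfies $q-2^\sigma\ge qi\delta/2$, and the values $U(\sigma)$ add up to at least $Y2^{a(t-2\delta)}$. The first inequality in (6) gives
$$\sum_jv_j\ge Y2^{a(t-2\delta)}-\frac{2BM}q\sum_{i=1}^M\frac1i .$$

Now take the $M$ smallest corners that are at least $t+\delta$. The $i$th smallest satisfies $2^\sigma-q\ge qi\delta/2$, and the values $U(\sigma-1)$ add up to at most $Y2^{a(t+\delta)}$. The second inequality in (6) gives
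$$\sum_jv_j\le Y2^{a(t+\delta)}+\frac{2BM}q\sum_{i=1}^M\frac1i .$$
The claim follows because $\sum_{i\le M}1/i\le2\log M$. □

## 4 Iteration Complexity

Let $\eta>0$ be a sufficiently small absolute constant. In Lemmas 4.1–4.4, the constants hidden in $O$, $\Omega$ and $\Theta$ are absolute and do not depend on $\eta$. We assume that
$$\delta\le\eta^2\theta^2,\qquad a\log M\le\eta^2\theta^2,\qquad \nu:=\frac{M\ell}{\theta n}\le\eta\theta^2a\delta. \tag{12}$$
We also put $W=a\delta/(\eta\theta)$. Then $\nu\le a\delta\le W$ and $W\log M\le\eta\theta\delta$.

Fix a $\theta$-admissible run from the starting point. Write $q_i$, $u_j^i$, $G_j^i$ and $B_j^i$ for the values at iterate $i$. Put $t_i=\log q_i$, and note that $E_i=\nu g_i/M$. We prove the following statement by induction on $k$.

> **H$(k)$.** For $i\le k$ we have $3\le t_i\le2^h-2$, and $G_j^i\le Wg_i/M$ for all $j$. For $i<k$ we have $t_{i+1}\ge t_i-4\delta$ and $g_{i+1}\ge2^{-5\delta}g_i$.

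H$(0)$ holds because $G_j^0=\ell g_0/n\le E_0$. In the next four lemmas we assume that H$(k)$ holds and that the run has an iterate $k+1$.

The first lemma shows that $q$ is almost monotone.

**Lemma 4.1** *For all $i\le k$,*
$$g_i=(1+O(\eta\theta\delta))\,Y2^{(1+a)t_i},\qquad q_iu^{i+1}=(1+O(\eta\theta\delta))\,g_i, \tag{13}$$
$$q_{i+1}\le(1+O(\eta\theta\delta))\,q_i,\qquad t_i\ge t_k-O(\eta\theta\delta). \tag{14}$$

**Proof:** By H$(k)$ we have $B_j^i\le3Wg_i/M$. By (8), Lemma 3.2 applies with $q=q_i$ to both $(u_j^i)_j$ and $(u_j^{i+1})_j$. Hence both $q_iu^i$ and $q_iu^{i+1}$ equal
$$(1+O(a\delta))\,Y2^{(1+a)t_i}+O(W\log M)\,g_i .$$
By (5) we also have $q_iu^i=(1+O(W))g_i$. This proves (13).

The first part of (14) follows from (13) and $q_{i+1}u^{i+1}\le g_{i+1}\le g_i$. The second part follows from (13) and $g_i\ge g_k$. □

Let $\sigma$ be the corner with $2\delta\le t_k-\sigma<3\delta$, and put $\bar q=2^\sigma$. The next lemma shows that the block of $\sigma$ holds much less of the gap than H$(k)$ allows.

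**Lemma 4.2** *If $\sigma$ belongs to block $j$, then $B_j^k=O(\eta)\,a\delta g_k/M$.*

**Proof:** We omit the index $j$ from $G_j$ and $B_j$. By (14), $t_i-\sigma\ge\delta$ for all $i\le k$. Let $i_0$ be the smallest index such that $t_i-\sigma\le1/2$ for all $i_0\le i\le k$.

For these $i$, put $D_i=q_i-\bar q$. By H$(k)$ and (13),
$$\delta\bar q/2\le D_i\le4\delta(k-i+1)\bar q,\qquad 2\bar q-q_i\ge\bar q/2,\qquad g_i=\Theta(g_k). \tag{15}$$
Apply (6) to the corners $\sigma$ and $\sigma+1$. Whenever $F_j(v,q_i)\le Z$, we obtain
$$U(\sigma)-\frac Z{D_i}\le v\le U(\sigma)+\frac{2Z}{\bar q}. \tag{16}$$
By (8), we may use (16) with $(v,Z)=(u_j^i,G^i)$ and with $(v,Z)=(u_j^{i+1},B^i)$.

Let $i_0\le i<k$. We bound the last term of (7) in two cases.

*Case 1: $q_{i+1}\le q_i$.* Here $D_i-D_{i+1}=O(\delta)\bar q$ by H$(k)$. By (16),
$$-(q_{i+1}-q_i)(u_j^{i+1}-u_j^i)\le(D_i-D_{i+1})\Big(\frac{G^i}{D_i}+\frac{2B^i}{\bar q}\Big)\le\Big(1-\frac{D_{i+1}}{D_i}\Big)G^i+O(\delta)B^i .$$
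Insert this in (7). Using $1+\xi\le\exp(\xi)$ and $\exp(1-D_{i+1}/D_i)\le D_i/D_{i+1}$, we get
$$G^{i+1}\le\exp\big(O(\eta\theta)-\beta_i\big)\frac{D_i}{D_{i+1}}\,G^i+2E_i. \tag{17}$$

*Case 2: $q_{i+1}>q_i$.* Here $D_{i+1}-D_i=O(\eta\theta\delta)\bar q$ by (14). By (15) and (16),
$$-(q_{i+1}-q_i)(u_j^{i+1}-u_j^i)\le(D_{i+1}-D_i)\Big(\frac{B^i}{D_i}+\frac{2G^i}{\bar q}\Big)=O(\eta\theta)B^i .$$
Moreover $D_i/D_{i+1}\ge1-O(\eta\theta)$, so (17) holds again.

For small $\eta$, inequality (17) gives
$$D_{i+1}G^{i+1}\le\exp(\theta/2-\beta_i)\,D_iG^i+2D_{i+1}E_i .$$
By (3), a product of $T'$ consecutive factors $\exp(\theta/2-\beta_i)$ is at most $\exp(1-\theta T'/2)$. Put $T=k-i_0$, iterate the recursion, divide by $D_k$, and use (15). This yields
$$G^k\le O(1)\,(T+1)\exp(-\theta T/2)\,G^{i_0}+O(E_k)\sum_{l\ge0}(l+1)\exp(-\theta l/2). \tag{18}$$
The last term is $O(E_k/\theta^2)$, which is $O(\eta)a\delta g_k/M$ by (12).

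It remains to bound the first term of (18). If $i_0=0$, then $G^{0}\le E_0=O(E_k)$, so this term is $O(E_k/\theta)$.

If $i_0>0$, then $t_{i_0-1}-\sigma>1/2$. Since $t_i$ falls by at most $4\delta$ per step, $T+1=\Omega(1/\delta)$. Hence
$$(T+1)\exp(-\theta T/2)=O\big(\theta^{-3}(T+1)^{-2}\big)=O(\delta^2\theta^{-3})=O(\eta^4\theta).$$
As $G^{i_0}=O(Wg_k/M)$, the first term is then $O(\eta^3)a\delta g_k/M$.

In both cases $B^k=2G^k+E_k$ satisfies the stated bound. □

This block now stops the step.

**Lemma 4.3** *We have $t_{k+1}\ge t_k-4\delta$ and $g_{k+1}\ge2^{-5\delta}g_k$.*

**Proof:** Let $j$ be the block of $\sigma$, and put $J=U(\sigma)-U(\sigma-1)$. By (13),
$$\bar qJ=(1-2^{-a})\,2^{(1+a)\sigma}=\Omega(ag_k/M).$$
So Lemma 4.2 gives $G_j^k\le B_j^k=O(\eta)\,\delta\bar qJ$. By (15) and (16), $u_j^k\ge U(\sigma)-J/2$ when $\eta$ is small.

If $q_{k+1}<\bar q$, then (8) and the second inequality in (6) give
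$$(\bar q-q_{k+1})\,J/2\le F_j(u_j^k,q_{k+1})\le B_j^k=O(\eta)\,\delta\bar qJ .$$
Thus in every case $q_{k+1}\ge(1-O(\eta)\delta)\bar q\ge2^{-\delta}\bar q$. This is at least $2^{-4\delta}q_k$, which proves the first claim.

By (5) and (13),
$$g_{k+1}\ge q_{k+1}u^{k+1}\ge2^{-4\delta}(1-O(\eta\theta\delta))\,g_k\ge2^{-5\delta}g_k .$$
□

**Lemma 4.4** *We have $G_j^{k+1}\le Wg_{k+1}/M$ for every block $j$.*

**Proof:** Fix $j$ and $i\le k$. Let $\tau$ be the corner of block $j$ in $(t_i-3/2,\ t_i-1/2]$. Apply (6) to the corners $\tau$ and $\tau+2$. By (8), both $u_j^i$ and $u_j^{i+1}$ lie in
$$\big[\,U(\tau)-O(B_j^i/q_i),\ \ U(\tau+1)+O(B_j^i/q_i)\,\big].$$
By (13) it follows that $q_i|u_j^{i+1}-u_j^i|=O(ag_i/M+B_j^i)$.

By H$(k)$, (14) and Lemma 4.3, we have $|q_{i+1}-q_i|=O(\delta)q_i$ and $g_i\le2^{5\delta}g_{i+1}$. Put $\Lambda_i=MG_j^i/g_i$. Then (7) and $\nu\le a\delta$ give
$$\Lambda_{i+1}\le2^{5\delta}\big[(1-\beta_i+O(\delta))\Lambda_i+O(a\delta)\big]\le\exp(\theta/2-\beta_i)\,\Lambda_i+O(a\delta).$$
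Since $\Lambda_0\le a\delta$, condition (3) yields $\Lambda_{k+1}=O(a\delta/\theta)$. This is at most $W=a\delta/(\eta\theta)$ when $\eta$ is small. □

We can now prove the main result.

**Theorem 4.5** *There is an absolute constant $C$ with the following property. Let $\theta\in(0,1]$, and let $M,h,n$ be integers with*
$$M\ge C\theta^{-2},\qquad h\ge4,\qquad n\ge C\theta^{-5}hM^2\log^2M.$$
*Then there is an LO problem with $n$ variables that satisfies the IPC, and a point on its central path, such that every $\theta$-admissible run from this point satisfies*
$$g_k\ge2^{-5k/M}g_0\qquad\text{for all }k\le2^{h-1}M/5 .$$

**Proof:** Fix $\eta$ so small that Lemmas 4.1–4.4 hold. Let $r$ be the smallest positive integer with $a\log M\le\eta^2\theta^2$. Then $a\ge\eta^2\theta^2/(3\log M)$.

If $C\ge\eta^{-2}$, then $\delta\le\eta^2\theta^2$ and $r=O(\log M)$. The last condition in (12) reads $n\ge2rhM^2/(\eta\theta^3a)$, and it holds when $C$ is large enough. It also implies $n>M\ell$, so the instance (4) is defined.

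Suppose that H$(k)$ holds and that $k+1\le2^{h-1}M/5$. Lemmas 4.3 and 4.4 give every part of H$(k+1)$ except the range of $t_{k+1}$. By (14),
$$t_{k+1}\le t_0+O(\eta\theta\delta)\le2^h-2 .$$
In the other direction,
$$t_{k+1}\ge t_0-4\delta(k+1)\ge\tfrac35\,2^h-3\ge3 .$$
So H$(k+1)$ holds, and the theorem follows by induction. □

**Corollary 4.6** *Fix $\theta\in(0,1]$. There is a constant $c_\theta>0$ with the following property. Let $0<\epsilon\le1/4$ and $\log\log(1/\epsilon)\le c_\theta n$. Then there are an LO problem with $n$ variables and a central starting point from which every $\theta$-admissible run needs at least*
$$c_\theta\,\frac{\sqrt n\,\log(1/\epsilon)}{\log n\,\sqrt{\log\log(1/\epsilon)}}$$
*iterations to reach $g_k\le\epsilon g_0$.*

**Proof:** Let $h\ge4$ be the smallest integer with $2^{h-1}\ge\log(1/\epsilon)$, so that $h=O(\log\log(1/\epsilon))$. Let $M$ be the largest integer that satisfies the condition on $n$ in Theorem 4.5.

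If $c_\theta$ is small, then $M\ge C\theta^{-2}$, and $M$ is at least a positive multiple of $\sqrt{n/h}/\log n$ that depends only on $\theta$. By Theorem 4.5, $g_k>\epsilon g_0$ for all $k<M\log(1/\epsilon)/5$. □

**Corollary 4.7** *There is an absolute constant $c_0>0$ with the following property. Let $\theta\in(0,1]$, and suppose that*
$$h=\big\lfloor c_0\,\theta^9n/\log^2(2/\theta)\big\rfloor\ge4 .$$
*Then there are an LO problem with $n$ variables and a central starting point from which no $\theta$-admissible run reaches an optimal solution in $2^h$ iterations.*

**Proof:** We may assume that $C\ge10$. Apply Theorem 4.5 with $M=\lceil C\theta^{-2}\rceil$. □

**Remark 4.8** From a central point, the short-step method with full Newton steps needs $O(\sqrt n\log(1/\epsilon))$ iterations [13]. Its runs are $\theta$-admissible for every $\theta$. So Corollary 4.6 is tight up to the two logarithmic factors in its denominator.

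Corollary 4.7 gives $2^{\Omega(n)}$ iterations for fixed $\theta$, and it remains superpolynomial for $\theta=n^{-1/10}$. The data have doubly exponential magnitude, as in [1], so there is no conflict with polynomial bounds in the input length.

**Remark 4.9** For a fixed step size $\alpha<1$ and $\mu\ge0$, a lower bound of order $\log(1/\epsilon)$ is immediate from $g^+\ge(1-\alpha)g$. In that case the content of Corollary 4.6 is the factor $\sqrt n$. For full steps, or when negative targets are allowed, no such immediate bound exists.

## 5 The Restriction on the Steps

Corollary 4.7 allows $\theta$ to decrease like a small power of $n$. The next result shows that the class of Definition 2.1 has no superpolynomial lower bound once $\theta$ is of order $n^{-1/2}$.

**Proposition 5.1** *Let $0<\theta\le(2n)^{-1/2}$. For every LO problem and every starting point in $\mathcal F$, some $\theta$-admissible run reaches an optimal solution in $\lceil2\theta n\rceil+1$ steps.*

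**Proof:** Let $(x^*,y^*,s^*)$ be optimal, and put $K=\lceil2\theta n\rceil$ and $\beta_k=\theta$. For $k\le K$, keep the dual point fixed and let $x^k=x^0+\frac kK(x^*-x^0)$.

The gap does not increase, and $s_i^0x_i^*\le(s^0)^Tx^*\le g_k$. Therefore
$$s_i^0(x_i^{k+1}-x_i^k)+\theta x_i^ks_i^0\le\frac{g_k}K+\theta g_k\le\frac{g_k}{\theta n},$$
which is (2).

In the last step, replace $(y^0,s^0)$ by $(y^*,s^*)$. The left-hand side of (2) is then $-x^*s^0$, so (2) holds again. □

These runs use vector targets and knowledge of the optimal solution. They show the limits of the theorem and do not define an algorithm.

## 6 Final Remarks

We have considered feasible Newton methods that do not increase the gap and whose step sizes stay away from zero and infinity. For these methods, no choice of barrier parameters improves the worst case bound $O(\sqrt n\log(1/\epsilon))$ by more than logarithmic factors. Removing the neighborhood does not help, and neither does giving each variable its own bounded target.

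The theorem does not cover Algorithms 1 and 2 of [14] as they stand. Their theoretical step sizes are too small for (3), and their corrector terms need not satisfy (2). It does show where a speedup from Mehrotra's corrector would have to come from. Suppose that a Mehrotra-type method with $\mu\le\mu_g$ and a common step size in $[\theta,1]$ beats the bound of Theorem 4.5. By Lemma 2.2(a), at some iteration an entry of its corrector term must exceed $(1/\theta-1)\mu_g$.

Three questions remain open here:

1. Does a neighborhood-free exponential bound hold for scalar barrier parameters with arbitrarily small steps?
2. Can the monotonicity of the gap be dropped?
3. Can the full corrector beat $\sqrt n\log(1/\epsilon)$ in the worst case?

## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig. Log-barrier interior point methods are not strongly polynomial. *SIAM Journal on Applied Algebra and Geometry*, **2**, 140-178, 2018.

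[2] X. Allamigeon, D. Dadush, G. Loho, B. Natura, and L.A. Végh. Interior point methods are not worse than simplex. arXiv:2206.08810, 2022.

[3] X. Allamigeon, S. Gaubert, and N. Vandame. No self-concordant barrier interior point method is strongly polynomial. arXiv:2201.02186, 2022.

[4] A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Mathematics of Operations Research*, **26**, 193-205, 2001.

[5] Zs. Darvay. New interior point algorithms in linear programming. *Advanced Modeling and Optimization*, **5**, 51-92, 2003.

[6] A. Deza, E. Nematollahi, and T. Terlaky. How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds. *Mathematical Programming*, **113**, 1-14, 2008.

[7] C.C. Gonzaga. The largest step path following algorithm for monotone linear complementarity problems. *Mathematical Programming*, **76**, 309-332, 1997.

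[8] V. Kaibel and K. Pashkovich. Constructing extended formulations from reflection relations. In: *Proceedings of IPCO*, 2011.

[9] M. Kaul and L.A. Végh. Markov decision processes have exponential straight line complexity. arXiv:2612.34243, 2026.

[10] S. Mehrotra. On the implementation of a primal-dual interior point method. *SIAM Journal on Optimization*, **2**, 575-601, 1992.

[11] S. Mizuno, M.J. Todd, and Y. Ye. On adaptive-step primal-dual interior-point algorithms for linear programming. *Mathematics of Operations Research*, **18**, 964-981, 1993.

[12] M. Mut and T. Terlaky. A tight iteration-complexity upper bound for the MTY predictor-corrector algorithm via redundant Klee–Minty cubes. Technical report, Lehigh University, 2014.

[13] C. Roos, T. Terlaky, and J.-Ph. Vial. *Theory and Algorithms for Linear Optimization: An Interior Point Approach.* John Wiley & Sons, 1997.

[14] M. Salahi and T. Terlaky. Postponing the choice of the barrier parameter in Mehrotra-type predictor-corrector algorithms. *European Journal of Operational Research*, **182**, 502-513, 2007.

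[15] M.J. Todd. A lower bound on the number of iterations of primal-dual interior-point methods for linear programming. In: *Numerical Analysis 1993*, Longman, 1994.

[16] M.J. Todd and Y. Ye. A lower bound on the number of iterations of long-step primal-dual linear programming algorithms. *Annals of Operations Research*, **62**, 233-252, 1996.

[17] F.R. Villas-Bôas and C. Perin. Postponing the choice of penalty parameter and step length. *Computational Optimization and Applications*, **24**, 63-81, 2003.

[18] M. Zong, Y.T. Lee, and M.-C. Yue. Short-step methods are not strongly polynomial-time. arXiv:2201.02768, 2022.

## 7 Appendix

Here we construct the blocks. The first lemma is an instance of the reflection technique of [4, 8], and we include its proof for completeness.

**Lemma 7.1** *Let $\rho>1$ and $h\ge1$. The convex hull of the points $(\rho^l,\rho^{2l})$, $0\le l<2^h$, is an affine image of a polytope defined by $2h$ inequalities that can be satisfied strictly.*

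**Proof:** Let $K_i\subset R^3$ be the cone generated by the vectors $(1,\rho^l,\rho^{2l})$ with $0\le l<2^i$. Put $\Gamma_i=\rho^{2^{i+1}-1}$. The linear map
$$R_i(v_0,v_1,v_2)=(v_2/\Gamma_i,\ v_1,\ \Gamma_iv_0)$$
sends the generator with index $l$ to a positive multiple of the generator with index $2^{i+1}-1-l$. Hence $K_{i+1}$ is the convex hull of $K_i\cup R_iK_i$.

We have $R_iv-v=(v_0-v_2/\Gamma_i)(-1,0,\Gamma_i)$, and the scalar factor is positive on $K_i\setminus\{0\}$. Therefore
$$K_{i+1}=\{v+\lambda_{i+1}(-1,0,\Gamma_i):\ v\in K_i,\ \ 0\le\lambda_{i+1}\le v_0-v_2/\Gamma_i\}.$$
Indeed, the right-hand side is convex and contains $K_i$ and $R_iK_i$. Each of its points also lies on a segment $[v,R_iv]$.

Starting from $v=\lambda_0(1,1,1)$, we obtain a description of $K_h$ by $2h$ inequalities in $\lambda_0,\dots,\lambda_h$. The first pair implies $\lambda_0\ge0$. All the inequalities can be made strict by choosing the variables one after another.

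Now impose $v_0=1$ on the final vector. Then $(v_1,v_2)$ ranges over the required polygon. The set of feasible $\lambda$ is bounded, because $\lambda_0=v_1$ and each later variable is bounded in terms of the earlier ones. Eliminating the equation completes the proof. □

**Lemma 7.2** *Let $\rho>1$ and $h,r\ge1$, and let $f$ be the piecewise linear function with nodes $(\rho^l,\rho^{2^rl})$, $0\le l<2^h$. There is a polytope, defined by $2rh$ inequalities that can be satisfied strictly, with affine functions $u,z$ on it such that:*

- *the range of $u$ is the domain of $f$;*
- *the minimum of $z$ subject to $u=v$ is $f(v)$.*

**Proof:** For $i=1,\dots,r$, take the polytope of Lemma 7.1 with $\rho^{2^{i-1}}$ in place of $\rho$. Require the ordinate of the $i$th polygon to equal the abscissa of the next one. These two quantities have the same range. Let $u$ be the first abscissa and $z$ the last ordinate.

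The lower boundary of each polygon is an increasing piecewise linear function that maps its nodes to the nodes of the next one. So for given $u$, the minimum of $z$ is the composition of these functions, which is $f(u)$.

The strictly feasible points of each polytope map onto the relative interior of its polygon. There the abscissa takes every interior value of its range, and the ordinate is interior to its range. Hence the $r$ systems can be satisfied strictly one after another. Eliminating the linking equations gives the result. □
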